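# Online Filter-Based Monitoring of Arbitrary Functions of Distributed Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ nodes that observe streams of values from $\{1,\dots,U\}$, and a coordinator that must always know the exact value of a function $F$ of the current observations. We ask for which $F$ an online algorithm can compete with an offline algorithm that assigns interval filters optimally. We answer this question for every total function, up to a polynomial and factors of $\log(nU)$, in two cost models.

If broadcasts are available and the offline algorithm pays per time step with a filter update, the optimal competitive ratio lies between $\Omega(\log N/\log(nU))$ and $O(\log^3 N\cdot\log(nU))$. Here $N$ is the number of maximal boxes on which $F$ is constant. If there are no broadcasts and the offline algorithm pays per changed filter, the ratio lies between $(c-1)/2$ and $O(c^4\log n\log(nU))$. Here $c$ is the competitive ratio of evaluating $F$ once under explorable uncertainty.

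The algorithms are randomized and always correct, and the adversary is oblivious. Only messages are counted; local memory and computation are unrestricted.

## 1 Introduction

We study a coordinator that has to keep track of a function $F$ of $n$ changing values, each seen by one node only. A common way to save messages is to give every node a *filter*, an interval within which its value may move unreported. The filters must be chosen so that $F$ is constant on their product. Which choice lasts longest depends on the future, so setting filters is an online problem.

Mäcker, Malatyali and Meyer auf der Heide [15] gave a competitive algorithm for the case that $F$ returns the nodes with the $k$ largest values. It relies on the fact that one threshold separates these nodes from the others, so that good filters can be found by binary search. For a general function there is no such threshold, and the filters of all nodes may constrain each other in arbitrary ways.

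In this paper we determine which functions can be monitored with polylogarithmic competitiveness. We do so for the benchmark used in [15], and also for a benchmark that charges the offline algorithm for every filter it changes. In both cases the answer is a static property of $F$ that does not refer to streams.

### 1.1 Related Work

Continuous distributed monitoring was formalized by Cormode, Muthukrishnan and Yi [5]. Filters were used by Zhang et al. [21] for skylines. The geometric method of Sharfman et al. [18] derives local constraints for general threshold functions, but has no competitive guarantee.

Competitive bounds have been obtained one problem at a time. Davis et al. [6] treat the reallocation of a shared resource. Yi and Zhang [20] track the value of a single node, and Tang et al. [19] extend this to aggregates. Lam et al. [14] track dominance relations in $d$ dimensions with ratio $O(d\log U)$.

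For Top-$k$-Position Monitoring, the ratio in [15] is $O((k+\log\Delta)\log n)$, where $\Delta\le U$. It was improved to $O(k\log n+\log\Delta)$ in [16], and [3] computes the top-$k$ set once with $O(k+\log n)$ messages. The paper [15] closes by asking for a finer account of the offline cost and for an analysis of the ordered top-$k$ problem. We know of no earlier characterization of the competitive ratio for general functions.

In *explorable uncertainty*, introduced by Kahan [13], each value is known to lie in an interval and can be revealed by a query. An algorithm is compared with the smallest set of queries that determines the answer. Bruce et al. [4] introduced witness sets for this model. They give ratio 2 for spanning trees [10] and matroid bases [9] with open intervals; see [7] for recent work. In these results the intervals are given, whereas a monitoring algorithm has to choose them.

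Bhattacharya et al. [2] obtain competitive recourse for packing and covering problems. Their algorithm sees every constraint for free, while our coordinator pays for what it learns.

We borrow several techniques. Lemma 3.3 adapts the counting argument of Ehrenfeucht and Haussler [8] for functions with a small DNF and a small CNF. Algorithm 1 doubles probabilities as in online set cover [1] and in the maximum protocol of [15]. Algorithm 2 uses the fixed-share update of Herbster and Warmuth [11]. Algorithm 3 uses the splitting and Russian roulette technique of Monte Carlo simulation.

### 1.2 Our Contribution

Let $F$ be any non-constant total function on $\{1,\dots,U\}^n$. All results concern exact monitoring with interval filters, an oblivious adversary, and unrestricted local resources (Sect. 2).

In the *broadcast setting* we use the benchmark of [15]. If $F$ has $N$ maximal sets of filters, the optimal competitive ratio satisfies (Sect. 3)
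$$\Omega\!\left(\frac{\log N}{\log (nU)}\right)\;\le\;\rho_{\rm bc}(F)\;\le\;O\big(\log^3N\cdot\log(nU)\big).$$
We also show that the exponent 3 cannot be lowered below $3/2$.

In the *unicast setting* there are no broadcasts and the offline algorithm pays per filter. If $c$ is the best randomized ratio for evaluating $F$ under explorable uncertainty, then (Sects. 4 and 5)
$$\frac{c-1}{2}\;\le\;\rho_{\rm uc}(F)\;\le\;O\big(c^4\log n\cdot\log(nU)\big).$$

Thus a family of functions has a ratio polylogarithmic in $nU$ if and only if $\log N$, respectively $c$, is polylogarithmic in $nU$.

In the unicast setting our method also gives sharper, deterministic bounds. Every function has ratio $O(n\log(nU))$. Top-$k$, ordered top-$k$ and minimum matroid bases have ratio $O(\log U)$, independently of $n$ and $k$. For the two top-$k$ problems this is optimal.

## 2 Model and Techniques

Let $n,U\ge2$ and $[U]=\{1,\dots,U\}$, and let $F$ be a known non-constant function on $[U]^n$ with arbitrary range. At time $t$, node $i$ observes $x_i^t\in[U]$. We call $x^t$ the *input* and drop $t$ when it is clear. Logarithms are to base 2.

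Between two time steps, the nodes and the coordinator run a protocol in synchronous rounds. Nodes talk only to the coordinator. A message has $O(\log(nU))$ bits and costs one unit. Unlike [15], where a node stores only a constant number of integers, we do not restrict memory or computation.

### 2.1 Filter-Based Algorithms & Competitive Analysis

**Definition 2.1.** A *box* is a product $A=A_1\times\dots\times A_n$ of nonempty intervals of $[U]$. It is *valid* if $F$ is constant on it. A *set of filters* is a valid box containing the current input. We write $\mathcal M$ for the set of inclusion-maximal valid boxes, and $N=|\mathcal M|\ge2$.

An algorithm is *filter-based* if it obeys the following rules.

- After every time step the coordinator knows a set of filters, and each node knows its own interval.
- A filter changes only if its node sends or receives a message.
- Apart from the initialization, nothing is sent in a time step in which no filter is violated.
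- A node sends only if it violates its filter or has received a message in the current time step.

The offline algorithm $OPT$ knows all inputs in advance and chooses a set of filters for each time step. We consider two settings.

- **Broadcast.** The coordinator can reach all nodes with one message, and $OPT$ pays one unit per time step in which it changes any filters. The number of rounds per time step is bounded by a fixed, sufficiently large polynomial in $nU$.
- **Unicast.** Every message has one recipient, and $OPT$ pays one unit per changed interval. The number of rounds is not restricted.

An algorithm is *$\rho$-competitive* if, on every fixed input sequence, it sends at most $\rho\cdot OPT+b$ messages in expectation, where $b$ does not depend on the sequence. We write $\rho_{\rm bc}(F)$ and $\rho_{\rm uc}(F)$ for the infimum of $\rho$ over randomized filter-based algorithms. Both are at least 1.

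### 2.2 A First Approach & Its Limits

With $N$ candidates for the box of $OPT$, one might hope to halve their number with each violation. This cannot be done deterministically. Let $U=2$, and let $F$ say whether some node observes 2, so that $N=n+1$. Start with all values equal to 2. Some node must have the filter $\{2\}$, and the adversary lowers its value. This forces $n-1$ violations while $OPT$ needs a single set of filters.

In this example it suffices to choose a random box among those that contain all inputs so far. In general, however, the coordinator does not know which boxes these are, and a wrong guess may eliminate only the guessed box. Our broadcast algorithm therefore does not search for a surviving box. It assembles filters from single constraints, and we show that repeated failure to do so rules out half of the candidates at once.

## 3 Filter-Based Algorithm for the Broadcast Setting

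### 3.1 Walls & Conflicts

**Definition 3.1.** A *wall* is a set $\{z\in[U]^n: z_i\le a\}$ or $\{z\in[U]^n:z_i\ge a\}$ with $a\in[U]$. Its *side* is $(i,\le)$ or $(i,\ge)$, respectively. The *walls of a box* are the $2n$ walls given by its endpoints. A wall is *relevant* if it is a wall of a box in $\mathcal M$ and differs from $[U]^n$.

A *conflict* is a pair of boxes in $\mathcal M$ on which $F$ has different values. A box *exhibits* the conflict if it meets both. A wall *resolves* the conflict if it is disjoint from at least one of them.

Walls of the same side are nested. A wall that contains a box cannot resolve a conflict exhibited by that box.

**Lemma 3.2.**

1. A box is invalid if and only if it exhibits a conflict.
2. For every valid box and every conflict, some wall of the box resolves the conflict.
3. There are at most $\min\{2nU,N^2\}$ relevant walls.

*Proof.* The first claim holds because $\mathcal M$ covers $[U]^n$. A valid box is disjoint from one box of the conflict, and disjoint boxes have disjoint intervals in some coordinate. This gives the second claim.

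For the third, take a wall $h\ne[U]^n$ of $B\in\mathcal M$ and move it outwards by one. The enlarged box is invalid, so it meets some $C\in\mathcal M$ whose value differs from that of $B$. Some wall of $B$ is disjoint from $C$. This can only be $h$, since all others contain the enlarged box. Hence $(B,C)$ determines $h$. The bound $2nU$ is immediate. ∎

Let $\ell=\lceil4\log N\rceil$. The following lemma is the core of the analysis.

**Lemma 3.3.** Let $G$ be a box and $\Gamma$ a nonempty list of conflicts exhibited by $G$. Call a wall *light* if it resolves at most $|\Gamma|/\ell$ entries of $\Gamma$. Let $\mathcal S$ be a nonempty set of valid boxes that meet $G$ and have only light walls. Then some wall that does not contain $G$ contains more than $|\mathcal S|/\ell$ boxes of $\mathcal S$.

*Proof.* Assume there is no such wall. For each side $\sigma$, let $h_\sigma$ be the smallest light wall of that side that meets $G$. It exists because $[U]^n$ is light.

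Independently for each node, choose its first side, its second side or neither, each with probability $1/3$. Let $Y$ be the intersection of $G$ with the walls $h_\sigma$ of the chosen sides. Then $Y$ is a nonempty box. For a fixed set of at least $\ell$ sides, all are chosen with probability at most $3^{-\ell}$, and none is chosen with probability at most $(2/3)^\ell$.

*Each $B\in\mathcal M$ contains $Y$ with probability at most $3^{-\ell}$.* Let $\Sigma$ be the set of sides on which the wall of $B$ does not contain $G$, and suppose that $Y\subseteq B$ for some outcome. On a side that is not chosen, $Y$ has the same endpoint as $G$. So every $\sigma\in\Sigma$ is chosen. Moreover, the wall of $B$ on side $\sigma$ contains $h_\sigma$ and is therefore light. By Lemma 3.2, each entry of $\Gamma$ is resolved by a wall of $B$, and the side of that wall lies in $\Sigma$. As these walls are light, $|\Sigma|\ge\ell$, and the bound follows.

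*Each conflict is exhibited by $Y$ with probability at most $(2/3)^\ell$.* We may assume that $G$ exhibits the conflict. For each box of $\mathcal S$, select one of its walls that resolves it. No selected wall contains $G$. On each side, the largest selected wall contains all boxes that selected this side, and by our assumption there are at most $|\mathcal S|/\ell$ of them. Hence at least $\ell$ sides are selected. A selected wall of side $\sigma$ is light and meets $G$, so it contains $h_\sigma$. Thus $h_\sigma$ resolves the conflict as well, and $Y$ can exhibit it only if no selected side is chosen.

The box $Y$ is valid or invalid, so one of these at most $N+\binom N2\le N^2$ events always occurs. This contradicts $N^2(2/3)^\ell<1$. ∎

### 3.2 Monitoring of an Arbitrary Function

The algorithm works in *phases*. Let $H$ be the smallest box containing all inputs of the current phase. A wall is *alive* if it contains $H$, and *dead* otherwise. Each node knows which walls of its two sides are alive.

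A phase is divided into *epochs*. The algorithm maintains a set $\mathcal C\subseteq\mathcal M$ of candidates, whose size at the start of the epoch is $\tau$. A wall is *popular* if it contains more than $\tau/(2\ell)$ boxes of the current set $\mathcal C$. The filters are formed from the popular walls and from a random sample of *active* walls. Let $m\ge2$ be the smallest power of two that bounds the number of relevant walls.

---
**Algorithm 1** (one phase)

Set $\mathcal C\leftarrow\mathcal M$. While $\mathcal C\ne\emptyset$, run the following epoch.

1. Set $\tau\leftarrow|\mathcal C|$. Let $\Gamma$ be the empty list and make all walls inactive.
2. While $|\Gamma|<\ell\log m$, let $G$ be the intersection of all popular walls, let $X$ be the intersection of $G$ with all active walls, and execute the first case that applies.
   - **(a)** Some popular or active wall is dead. Report and broadcast one such wall. Make it inactive and remove from $\mathcal C$ all boxes contained in it.
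   - **(b)** $X$ is valid. Use $X$ as the set of filters and wait for a violation.
   - **(c)** Append to $\Gamma$ the first conflict, in a fixed order, that $X$ exhibits. For each alive relevant wall resolving it, the node of that wall activates it with probability $2^j/m$, where $j$ is the number of entries of $\Gamma$ that the wall resolves. Report and broadcast all activated walls.
3. Remove from $\mathcal C$ every box that is disjoint from the last $G$, or has a wall that resolves more than $\log m$ entries of $\Gamma$.

When $\mathcal C$ is empty, start a new phase with the current input.

---

All nodes can compute $\mathcal C,\Gamma,G$ and $X$ from the broadcasts. To test case (a) we use the existence protocol of [16, Lemma 3.1]. Given one bit per node, it decides without error whether some bit is 1, and if so lets at least one such node report. It uses $O(\log n)$ rounds and $O(1)$ messages in expectation.

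In cases (b) and (c) we have $H\subseteq X\subseteq G$. In particular, the filters used in (b) are correct.

**Lemma 3.4.** A phase has at most $\log N+1$ epochs, and it ends exactly at the first time step at which $H$ is invalid.

*Proof.* An alive relevant wall that resolves $\log m$ entries of $\Gamma$ has been activated with probability 1. As long as it stays alive it contains $X$, so it resolves no further entry. Hence an alive relevant wall never resolves more than $\log m$ entries. In particular, the probabilities in (c) are at most 1.

A box of $\mathcal M$ that contains $H$ meets $G$ and has only alive walls. Therefore it is removed neither in (a) nor in Step 3, and the phase continues while $H$ is valid.

During an epoch $\mathcal C$ shrinks, so $G$ grows, and the last $G$ exhibits all entries of $\Gamma$. Let $\mathcal S$ be the set of boxes that survive Step 3, and suppose $|\mathcal S|\ge\tau/2$. Since $|\Gamma|/\ell=\log m$, Lemma 3.3 gives a wall that contains more than $\tau/(2\ell)$ candidates but does not contain $G$. This wall is popular, which contradicts the definition of $G$. So each epoch at least halves $|\mathcal C|$.

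Each epoch executes (a) at most $2\ell+m$ times and (c) exactly $\ell\log m$ times. Once $H$ is invalid, a filter is violated and (b) no longer applies. The phase therefore ends in that time step. ∎

Since $\log N\le2n\log U$, these counts also show that the number of rounds per time step is polynomial in $nU$.

**Lemma 3.5.** Conditioned on the history before it, an epoch uses $O(\log^2N\cdot\log m)$ messages in expectation.

*Proof.* Case (a) occurs at most $2\ell$ times for popular walls and at most once per activation. Each occurrence of (b) is followed by (a), unless the input ends. It therefore suffices to bound the number of activations.

By Lemma 3.4 the phase is determined by the input. During the phase the set of alive relevant walls only shrinks, so it takes at most $m+1$ values, and these do not depend on the coins. Intersect each of them with the set of walls resolving each conflict. This gives a fixed family of at most $(m+1)N^2$ sets of walls.

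For a set $S$ in this family, let $Z_S$ be the sum of the success probabilities of all coins tossed so far in the epoch for walls in $S$. Consider the quantity that equals $e^{Z_S}$ as long as all these coins have failed, and 0 afterwards. It is a supermartingale, because $(1-p)e^p\le1$. So the probability that $Z_S$ reaches $\lambda$ without a success is at most $e^{-\lambda}$. Let $Z^*$ be the largest value that any $Z_S$ reaches without a success. A union bound and $m\le2N^2$ give
$$\mathbb E[Z^*]\le\ln\big((m+1)N^2\big)+1=O(\log N).$$

In an execution of (c), the walls that toss a coin form a set $S$ of the family. They are alive and inactive, so all their earlier coins have failed. A wall that now uses probability $2^j/m$ has earlier probabilities summing to $(2^j-2)/m$. Hence the current probabilities sum to at most $Z^*+2|S|/m\le Z^*+2$. The expected number of activations in the epoch is therefore at most $\ell\log m\cdot(\mathbb E[Z^*]+2)$. ∎

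**Theorem 3.6 (Upper Bound).** In the broadcast setting, Algorithm 1 is $O(\log^3N\cdot\min\{\log N,\log(nU)\})$-competitive for every $F$.

*Proof.* No valid box contains all inputs of a completed phase. So $OPT$ changes its filters after the first and no later than the last time step of the phase. These periods are disjoint for different phases. By Lemmas 3.4 and 3.5, a phase costs $O(\log^3N\log m)$ messages in expectation, and Lemma 3.2 bounds $m$. ∎

For example, let $F$ be a monotone predicate of the $k$ largest values, such as a threshold on their sum. The maximal valid boxes correspond to the minimal true and the maximal false inputs. Each of these is determined by its $k$ largest entries and their positions. Hence $N\le2(nU)^k$, and the ratio is $O(k^3\log^4(nU))$.

### 3.3 Lower Bounds

**Theorem 3.7 (Lower Bound).** Every $F$ has $\rho_{\rm bc}(F)=\Omega(\log N/\log(nU))$.

*Proof.* Let $q\le\log N$ be an integer to be chosen. The input consists of independent blocks of $q+1$ steps. In each block we draw $B\in\mathcal M$ uniformly and alternate between its lowest and its highest corner. Then $OPT$ pays at most 1 per block.

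If fewer than $q$ messages are sent in a block, some step after the first is silent. The filters then contain both corners. By maximality they equal $B$, and they remain so until the block ends.

Fix the history before the block and the coins of the coordinator. A message, together with its time, round, sender and recipient, has at most $(nU)^\gamma$ possibilities for a constant $\gamma$. With fewer than $q$ messages, the coordinator can therefore arrive at no more than $(nU)^{\gamma q}$ different boxes. For $q=\lfloor\log(N/2)/(\gamma\log(nU))\rfloor$ this is at most $N/2$. So a block costs at least $q/2$ in expectation. Together with $\rho_{\rm bc}\ge1$ this proves the claim. ∎

The dependence on $\log N$ is not linear in general. We show this with the AND-OR tree, which Jukna et al. [12] used for an analogous separation for decision trees.

**Theorem 3.8.** There are functions with $U=2$, $\log N=O(\sqrt n)$ and $\rho_{\rm bc}=\Omega(n^{3/4})$.

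*Proof.* Let $f$ be the complete binary AND-OR formula of depth $2h$. Take $n=2\cdot4^h$ nodes in pairs, let $z_j$ indicate that the values in pair $j$ differ, and put $F=f(z)$.

A maximal valid box fixes both nodes of a pair or neither, and the fixed pairs form a minterm or maxterm of $f$. These have $2^h$ variables. The number $a_h$ of either kind satisfies $a_h\le4a_{h-1}^2$. Hence $\log N=O(2^h)$.

Saks and Wigderson [17] showed that the zero-error randomized query complexity of $f$ is $\Theta\big(((1+\sqrt{33})/4)^{2h}\big)$, which is $\Omega(n^{3/4})$. By Yao's principle, some distribution on $z$ forces this many queries in expectation. In each time step we draw $z$ afresh from it, and draw the pairs uniformly subject to $z$. Again $OPT$ pays at most 1 per step.

Fix the history and all coins, and simulate one time step. Expose the value of a node only when its next action depends on that value. When the first node of pair $j$ is exposed, query $z_j$ and draw the pair. The value of this node is uniform, and at least one of its two values makes it send. So the expected number of messages is at least half the expected number of queries. The simulation always determines $f(z)$, which proves the bound. ∎

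## 4 Filter-Based Algorithm for the Unicast Setting

In the unicast setting $OPT$ may change a single filter at unit cost, so we cannot afford to restart after each change. We instead learn every endpoint separately. When the resulting box is invalid, a protocol has to tell us which intervals to narrow. In this section we assume such a protocol, and in Sect. 5 we construct one for every function.

**Definition 4.1.** Let $A$ be a box and $x\in A$. A set $W$ of nodes is a *certificate* for $(A,x)$ if replacing $A_i$ by $\{x_i\}$ for all $i\in W$ makes $A$ valid.

A *witness protocol of cost $M\ge1$* is given an invalid box $A$ containing the input $x$. It probes nodes for their values and returns a set $T$ of nodes such that

1. the expected number of probes plus $\mathbb E|T|$ is at most $M$, and
2. $\mathbb E|T\cap W|\ge1/2$ for every certificate $W$ for $(A,x)$.

Let $\varepsilon=1/(40M)$. For the upper endpoint $u_i$ of node $i$, the coordinator keeps a probability vector $p$ on $[U]$, initially uniform. It sets $u_i$ to the smallest $a$ with $p(1)+\dots+p(a)\ge\varepsilon$. There are two updates:

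- **Widen** halves $p(1),\dots,p(u_i)$.
- **Narrow** doubles $p(1),\dots,p(u_i-1)$.

After either update, $p$ is normalized, and then each entry $p(a)$ is replaced by $(1-\varepsilon/4)\,p(a)+\varepsilon/(4U)$. The lower endpoint $l_i$ has its own vector and is handled in the same way, with the order of $[U]$ reversed. Let $A=\prod_i[l_i,u_i]$, which may be empty during a time step. Initially and after every update, the node receives its new interval and answers with its value.

---
**Algorithm 2**

At the first time step and whenever a filter is violated, repeat the first case that applies.

- **(a)** If $x_i>u_i$ or $x_i<l_i$ for some node $i$, widen that endpoint.
- **(b)** If $A$ is valid, use it as the set of filters and stop.
- **(c)** Run the witness protocol on $A$, and narrow both endpoints of every node in $T$.

---

**Theorem 4.2.** Given a witness protocol of cost $M$, Algorithm 2 is $O(M\log(MU))$-competitive in the unicast setting. It is deterministic if the protocol is.

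*Proof.* Let $B$ be the current box of $OPT$. For each of the $2n$ endpoints, take the term $-\ln p(\beta)$, where $p$ is its vector and $\beta$ is the corresponding endpoint of $B$. Let $\Phi$ be the sum of these terms. Each term lies in $[0,\ln(4U/\varepsilon)]$. So a filter change of $OPT$ raises $\Phi$ by $O(\log(MU))$. We let $OPT$ move first in every time step, so that $x\in B$. By symmetry it suffices to analyze upper endpoints.

In case (a) we have $\beta\ge x_i>u_i$, and the total weight before normalization is at most $1-\varepsilon/2$. Thus $p(\beta)$ grows by a factor of at least $(1-\varepsilon/4)/(1-\varepsilon/2)\ge e^{\varepsilon/4}$. So $\Phi$ drops by at least $\varepsilon/4$, while $O(1)$ messages are sent.

Narrowing multiplies $p(\beta)$ by at least $(1-\varepsilon/4)/(1+\varepsilon)\ge e^{-2\varepsilon}$, and by at least $2e^{-2\varepsilon}$ if $\beta<u_i$. In case (c), the set $W=\{i:A_i\not\subseteq B_i\}$ is a certificate, because fixing its nodes turns $A$ into a subset of $B$. Each node of $T\cap W$ gains the factor 2 at one endpoint at least. Hence the expected change of $\Phi$ is at most
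$$4\varepsilon\,\mathbb E|T|-\ln2\cdot\mathbb E|T\cap W|\;\le\;\frac1{10}-\frac{\ln2}2\;<\;-\frac15,$$
while $O(M)$ messages are sent in expectation.

Since $\Phi$ is bounded, the loop stops with probability 1. In both cases the expected cost is $O(M)$ times the expected drop of $\Phi$. The total expected cost is therefore $O(M\log(MU))\cdot(OPT+n)$. ∎

For several problems the witness protocol needs no probes. The matroid argument below is that of [9, 10]; we repeat it because our intervals are discrete.

**Theorem 4.3.** The following ratios are achieved deterministically in the unicast setting, where ties are broken by node IDs.

1. $O(n\log(nU))$ for every function.
2. $O(\log U)$ for the minimum-weight basis of a fixed matroid on the nodes. This includes minimum spanning trees and, with the order reversed, the top-$k$ set.
3. $O(\log U)$ for the ordered list of the top-$k$ nodes.

For $1\le k<n$, both top-$k$ problems have $\rho_{\rm uc}=\Omega(\log U)$.

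*Proof.* For the first claim, return all nodes. For the other two, we find a pair of nodes that meets every certificate, so that $M=2$. To account for ties, add $i/(n+1)$ to all values and endpoints of node $i$.

*Matroids.* Scan the elements by increasing lower endpoint, and maintain an independent set $I$. If $I+e$ is independent for the next element $e$, add it. Otherwise let $C$ be the circuit in $I+e$, and let $f\in C$ have the largest upper endpoint. If $u_g<l_f$ for all other $g\in C$, then $f$ is not in the minimum basis at any point of $A$. We discard it and continue with $I+e-f$. Otherwise we return $\{f,g\}$ for some $g\in C-f$ with $u_g>l_f$. If no pair were ever returned, the final $I$ would be the minimum basis throughout $A$, and $A$ would be valid.

Fix the values outside $\{f,g\}$ arbitrarily within $A$. If $x_f=u_f$, then $f$ is the heaviest element of $C$ and is not in the basis. If $x_f=l_f$ and $x_g=u_g$, then every basis element lighter than $f$ has been scanned, has not been discarded, and differs from $g$. These elements and $f$ lie in the independent set $I+e-g$, so the greedy algorithm takes $f$. Hence every certificate contains $f$ or $g$.

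*Ordered top-$k$.* Number the nodes by decreasing upper endpoint. As $A$ is invalid, there is a smallest $j\le\min\{k,n-1\}$ with $l_j<u_{j+1}$. Nodes $1,\dots,j-1$ hold the first ranks throughout $A$. Rank $j$ goes to node $j$ if $x_j=u_j$. It goes to node $j+1$ if $x_j=l_j$ and $x_{j+1}=u_{j+1}$. So every certificate meets $\{j,j+1\}$.

*Lower bound.* We may assume $U\ge6$. Keep $k-1$ nodes at $U$ and $n-k-1$ nodes at 1. The other two observe the endpoints of an interval of $2^{\lfloor\log(U-2)\rfloor}$ integers in $[2,U-1]$. In each step, replace the interval by a random one of its halves, and start over once two integers are left.

No valid box contains both possible next inputs, since it would contain a point at which the two nodes are swapped. So each halving causes a violation with probability at least $1/2$. In contrast, $OPT$ serves a whole repetition with two new filters that separate the last two integers. ∎

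## 5 Distributed Protocol for Witness Computation

We now fix a time step and turn any algorithm for evaluating $F$ into a witness protocol.

**Definition 5.1.** A *query algorithm* for a box $A$ adaptively reads coordinates of an unknown $x\in A$, possibly at random, until the coordinates read form a certificate. Let $\kappa(A,x)$ be the smallest size of a certificate. The *query ratio* $c=c(F)$ is the least number such that every box $A$ has a query algorithm making at most $c\cdot\kappa(A,x)$ queries in expectation for every $x\in A$.

Note that $1\le c\le n$. We fix such an algorithm for every box. It never needs to query a coordinate whose interval is a single value.

A query algorithm finds one certificate, whereas a witness protocol has to hit all of them, including those much larger than the one found. To reach the others, we hand the query algorithm a few false values.

Let $A$ be invalid and $x\in A$. Call a point $z$ *bad* if $F(z)\ne F(x)$. Initially all nodes are *free*. To *fix* a free node $i$ in a box that contains a bad point, replace its interval by the value closest to $x_i$ among those that leave a bad point in the box. If this value differs from $x_i$, we call $i$ a *lie*. A *section* is a box obtained from $A$ by fixing nodes one after another. For a section $D$, let $x^D$ be the point of $D$ that agrees with $x$ on the free nodes.

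**Lemma 5.2.** Every section has at most $\Lambda:=\lfloor2c\rfloor$ lies.

*Proof.* Let $y$ be a bad point of a section with $\lambda\ge1$ lies. Let $Y$ be the box in which each lie $i$ ranges between $x_i$ and $y_i$, and every other coordinate is as in $y$.

We claim that $y$ is the only bad point of $Y$. For $z\in Y\setminus\{y\}$, take the earliest fixed lie $i$ with $z_i\ne y_i$. Then $z$ belongs to the section just before $i$ was fixed, and $z_i$ is strictly closer to $x_i$ than $y_i$ is. By the choice of $y_i$, the point $z$ is not bad.

On input $y$, the query algorithm for $Y$ must therefore read all $\lambda$ lies. Now replace a uniformly random lie by its true value. This input has a certificate of size 1, and the algorithm behaves as on $y$ until it reads the changed coordinate. That takes at least $(\lambda+1)/2$ queries in expectation. Hence $(\lambda+1)/2\le c$. ∎

A run of the query algorithm may be expensive. We complete an expensive run only with small probability, and compensate by using its result many times. Let $s=\lceil2c\Lambda^2\rceil$. The protocol keeps two global sets $T\subseteq K$, where $K$ holds the probed nodes.

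---
**Algorithm 3**

Set $K,T\leftarrow\emptyset$, call Explore$(A)$, and return $T$.

**Explore$(D)$:**

1. Draw $b\in[n]$ with $\Pr[b\ge j]=1/j$. Run the query algorithm for $D$ on $x^D$ for at most $sb$ probes, and add the probed nodes to $K$. If it has not finished, return.
2. Let $q$ be the number of probes made. Execute the following *trial* $\lceil q/s\rceil$ times, each time starting from $D'=D$.
   - **(a)** If giving all free nodes in $T$ their true values leaves no bad point in $D'$, the trial is *blocked* and ends. Otherwise fix these nodes, which creates no lie.
   - **(b)** Fix the remaining free nodes in $K$ one by one, and add the new lies to $T$.
   - **(c)** If $D'$ is invalid, call Explore$(D')$.

---

The coordinator learns $F(x)$ when the first run finishes, so it knows which points are bad whenever it executes a trial. We record three properties of a call.

- **(P1)** At its start, $D$ is an invalid section and no node of $K$ is free in $D$. Each lie made in (b) is a new element of $T$.
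- **(P2)** Condition on the coins of the query algorithm, and let $q$ be the length of its complete run. Then there are $g=\lceil q/s\rceil$ trials with probability $1/g$, and none otherwise. So the expected number of trials is 1.
- **(P3)** If an unblocked trial makes no lie, then $D'$ contains $x^D$ and fixes a certificate for $(D,x^D)$. In this case $D'$ is valid.

**Lemma 5.3.** Whatever its history, a call on a section with $\lambda$ lies adds at most $\Lambda-\lambda$ nodes to $T$ and comprises at most $\Lambda-\lambda+1$ calls, both in expectation and including recursion.

*Proof.* We use downward induction on $\lambda$. Consider a trial that makes $a$ lies, where $a\le\Lambda-\lambda$ by Lemma 5.2. If $a=0$, there is no recursion by (P3). Otherwise, by induction, the trial adds at most $a+(\Lambda-\lambda-a)$ nodes and causes at most $\Lambda-\lambda-a+1\le\Lambda-\lambda$ calls in expectation. Both claims now follow from (P2). ∎

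**Lemma 5.4.** Let $W$ be a certificate for $(A,x)$, and put $\eta=1/(2\Lambda)$. Whatever its history, a call on a section $D$ with $\lambda$ lies, none of them in $W$, adds at least $h_\lambda:=1-(\Lambda-\lambda)\eta$ nodes of $W$ to $T$ in expectation.

*Proof.* The point $x^D$ agrees with $x$ on $W$, so it is not bad. Every section contains a bad point, so by (P3) each unblocked trial makes a lie. The first trial is never blocked, by (P1). Hence $\lambda<\Lambda$, and we can again use downward induction.

Consider an unblocked trial. If one of its lies is in $W$, it adds at least $1\ge h_{\lambda+1}$ nodes of $W$ to $T$. Otherwise $x^{D'}$ is not bad, so $D'$ is invalid. By induction, the recursive call then adds at least $h_{\lambda+1}$ such nodes in expectation.

It remains to count the unblocked trials. Let $\kappa=\kappa(D,x^D)\ge1$. If a trial is blocked, the nodes of $T$ that are free in $D$ form a certificate for $(D,x^D)$. By (P1), the earlier trials of this call must then have added at least $\kappa$ nodes to $T$.

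Condition on a completed run of length $q$. By the proof of Lemma 5.3, the earlier trials add at most $(g-1)\Lambda\le q\Lambda/s$ nodes in expectation. By Markov's inequality, each trial is blocked with probability at most $q\Lambda/(s\kappa)$. Using (P2) and $\mathbb E[q]\le c\kappa$, the expected number of unblocked trials is at least
$$1-\frac{\Lambda\,\mathbb E[q]}{s\kappa}\;\ge\;1-\frac{c\Lambda}{s}\;\ge\;1-\eta .$$
The call therefore adds at least $(1-\eta)h_{\lambda+1}\ge h_\lambda$ nodes of $W$ in expectation. ∎

**Theorem 5.5 (Upper Bound).** For every $F$, Algorithm 3 is a witness protocol of cost $O(c^4\log n)$.

*Proof.* Lemma 5.4 with $\lambda=0$ gives $\mathbb E|T\cap W|\ge1/2$. Step 1 of a call makes at most $s\,\mathbb E[b]=O(c^3\log n)$ probes in expectation. By Lemma 5.3 there are at most $\Lambda+1$ calls in expectation, and $\mathbb E|T|\le\Lambda$. ∎

Conversely, every monitoring algorithm yields a query algorithm.

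**Theorem 5.6 (Lower Bound).** Every $F$ has $\rho_{\rm uc}(F)\ge(c-1)/2$.

*Proof.* Take a box $A$ that attains $c$. Apply the minimax theorem to the ratio of the number of queries to $\kappa(A,x)$, and reweight the resulting distribution by $1/\kappa(A,x)$. This gives a distribution $\mu$ on $A$ under which every query algorithm makes at least $c\bar\kappa$ queries in expectation, where $\bar\kappa=\mathbb E_\mu[\kappa(A,x)]$. In particular, $c\bar\kappa\le n$.

The input consists of independent blocks. Block $j$ begins with a point drawn from $\mu$. Let $W_j$ be a smallest certificate for it, and let $B_j\subseteq A$ be the valid box obtained by giving the nodes of $W_j$ their values. The block continues with $n+1$ steps that alternate between the lowest and the highest corner of $B_j$. By using the boxes $B_j$, the offline algorithm pays at most $|W_j|+|W_{j+1}|$ per transition, which is $2\bar\kappa$ in expectation.

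Count the online messages in the corner steps of block $j$ and in the first step of block $j+1$. Condition on the history up to the end of block $j$. If each of its last $n$ steps had a message, the count is at least $n\ge c\bar\kappa$.

Otherwise the filters contain $B_j$ at the end of the block. So every node $i\notin W_j$ has a filter containing $A_i$, and in the next step it stays silent unless it is addressed. We simulate that step by querying all nodes of $W_j$, and every other node when it first receives a message. Unqueried nodes keep their filters, and the final filters are valid. Hence the queried nodes form a certificate, and the simulation is a query algorithm for $A$. It follows that at least $c\bar\kappa-|W_j|$ messages are sent in expectation.

Altogether, the online algorithm pays at least $(c-1)\bar\kappa$ per transition in expectation. ∎

Theorems 4.2, 5.5 and 5.6, together with $c\le n$, give the characterization for the unicast setting.

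**Theorem 5.7.** Every non-constant function $F$ on $[U]^n$ with query ratio $c$ satisfies
$$\frac{c-1}2\;\le\;\rho_{\rm uc}(F)\;\le\;O\big(c^4\log n\cdot\log(nU)\big).$$

## 6 Summary

Up to a polynomial and factors of $\log(nU)$, the competitiveness of exact filter-based monitoring is determined by one static parameter in each setting. With broadcasts, it is the number of bits needed to name a maximal set of filters. With unicasts and a charge per filter, it is the query ratio of a single evaluation.

The exponents remain open. The best exponent of $\log N$ lies between $3/2$ and 3, and that of $c$ between 1 and 4. For the top-$k$ set with broadcasts, the specialized algorithms of [15, 16] give better bounds than our general one. Theorem 4.3 settles the ordered top-$k$ problem in the unicast setting, but not the bound in terms of $\Delta$ that was conjectured in [15] for the model with broadcasts.

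Our general algorithms may need exponential local computation and memory, and it would be useful to know when this can be avoided. Both characterizations also use that every input has exactly one correct output. Extending them to approximate monitoring, as studied in [16], is left open.
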